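\documentclass[reqno,11pt]{amsart}

\usepackage[a4paper,margin=24mm]{geometry}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage[noadjust]{cite}
\usepackage[shortlabels]{enumitem}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\entropy}{\mathbf H}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\sJ}{\mathsf J}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

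\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title[Recovering CIR and Bessel processes from their entropies]{Recovering Cox--Ingersoll--Ross and squared Bessel processes from their entropies as functions of time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the entropy of the one-dimensional distributions of a Cox--Ingersoll--Ross (CIR) or squared Bessel process, viewed as a function of time, determines the process. All three coefficients of the equation and the initial distribution are unknown. Within the class of initial distributions having a finite exponential moment, we prove that the Shannon entropy along any sequence of times tending to infinity determines all of them. The only exception is the explicit family of processes that start from zero or from a gamma law with the shape parameter $2a/\sigma^2$ of the model. The same holds for the R\'enyi, Tsallis, and Sharma--Mittal entropies of every noninteger order, provided that they are finite. For every integer order $\alpha\ge2$ the statement is false: there is a continuum of processes outside the exceptional family that satisfy the Feller condition and have the same entropy at all times. The generalized R\'enyi entropies with at least one integer index are also classified.
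\end{abstract}


\maketitle

\section{Introduction}

An entropy reduces a probability density to one number, and this number is unchanged when the density is translated, reflected, or rearranged. A single value of the entropy therefore says little about the distribution. If the distribution evolves according to a diffusion equation, however, we obtain a function of time, and it is reasonable to ask how much of the diffusion this function remembers.

We study this question for the Cox--Ingersoll--Ross (CIR) process \cite{CIR},
\begin{equation}\label{sde}
dr_t=(a-br_t)\,dt+\sigma\sqrt{r_t}\,dW_t,\qquad t\ge0,
\end{equation}
and for the squared Bessel process, which corresponds to $b=0$. Kucha, Mishura, and Ralchenko \cite{KMR} considered six entropies of $r_t$ for a deterministic initial value and found their limits as $t\to\infty$ and as $b\downarrow0$. The limits as $t\to\infty$ do not depend on the initial value. We consider the inverse problem: given the function $t\mapsto\entropy(r_t)$ for one entropy $\entropy$, find $a$, $b$, $\sigma$, and the distribution of $r_0$.

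The closest earlier work concerns the Shannon entropy along the heat flow on the line, where the equation is known and only the initial law is sought. Guo, Wu, Shamai, and Verd\'u \cite{GWSV} conjectured, in terms of the minimum mean-square error (MMSE), that this law is determined up to translation and reflection. Ledoux \cite{Ledoux} and Mansanarez, Poly, and Swan \cite{MPS} confirmed this under conditions on the cumulants, by comparing the terms of an asymptotic expansion one at a time. A counterexample to the unrestricted conjecture is given in the preprint \cite{Counter}. Zhang \cite{Zhang} showed that, among sub-Gaussian inputs, only Gaussian ones have an MMSE that is analytic at zero signal-to-noise ratio. Two ideas used below appear in that paper in the Gaussian setting: complex zeros make the expansion diverge, and a multiple zero can be handled by letting it split into simple ones. We are not aware of earlier results on the inverse problem for \eqref{sde}, or of results in which the coefficients of the equation are recovered from the entropy together with the initial law.

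We work with initial laws that have a finite exponential moment, and we say that a process is of \emph{gamma type} if it starts from zero or from a gamma law with shape parameter $2a/\sigma^2$. Our main result (Theorem~\ref{thm:main}) states that a process which is not of gamma type is determined, within this class, by its Shannon entropy along any sequence $t_n\to\infty$. No Feller condition is needed. The same is true for the R\'enyi, Tsallis, and Sharma--Mittal entropies of any noninteger order $\alpha$, when they are finite. For processes of gamma type we list all coincidences.

The restriction on the order is necessary. For each integer $\alpha\ge2$ we construct a continuum of processes, none of gamma type, that satisfy the Feller condition and share their R\'enyi entropy of order $\alpha$ at all times (Theorem~\ref{thm:integer}). Thus the orders $1$, $3/2$, and $5/2$ identify the process, whereas the orders $2$ and $3$ do not. The two theorems also settle the question for the generalized R\'enyi entropies with at least one integer index. Those with no integer index are not treated.

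The proof of uniqueness uses the large-time expansion of the entropy. Since its coefficients involve more and more unknown moments of $r_0$, we do not solve for them successively, and examine instead the manner in which the expansion diverges. The rate of divergence gives $b$. The positions of the singularities of the Borel transform give the zeros of an entire function that encodes the initial law. The form of these singularities gives the multiplicities of the zeros and the ratio $2a/\sigma^2$. The first two coefficients then supply what remains. For integer R\'enyi orders $\alpha\ge2$ the expansion converges, and this information is absent.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:mixtures} deals with mixtures of noncentral chi-squared distributions. Section~\ref{sec:main} contains the two theorems on CIR and squared Bessel processes. The estimates for contour integrals and Laguerre polynomials are proved in the Appendix.

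\section{Preliminaries}\label{sec:prelim}

We write $\nat=\{1,2,\dots\}$ and $(\kappa)_n=\Gamma(\kappa+n)/\Gamma(\kappa)$. The letter $C$ denotes positive constants that may change from line to line, and $A\asymp B$ means that $A/B$ lies between two positive constants.

\subsection{The processes and their distributions}

Let $G_\kappa$ be a random variable with the gamma density $\gamma_\kappa(x)=x^{\kappa-1}e^{-x}/\Gamma(\kappa)$, $x>0$.

\begin{definition}
The class $\cC$ consists of the solutions of \eqref{sde} with $a>0$, $b\ge0$, $\sigma>0$, where $r_0\ge0$ is independent of the Wiener process $W$ and $\E e^{\delta r_0}<\infty$ for some $\delta>0$. For $r\in\cC$ we put $\kappa=2a/\sigma^2$. The process is of \emph{gamma type} if $r_0\eqd\theta G_\kappa$ for some $\theta\ge0$.
\end{definition}

The Feller condition reads $\kappa\ge1$. A process with deterministic $r_0>0$ belongs to $\cC$ and is not of gamma type. Define
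\[
\begin{aligned}
\ell&=\frac{\sigma^2}{2b},& s&=\frac1{e^{bt}-1},& g(s)&=\frac1{1+s}&&\text{if } b>0,\\
\ell&=\frac{\sigma^2}{2},& s&=\frac1t,& g(s)&=\frac1s&&\text{if } b=0,
\end{aligned}
\]
and let $\xi=r_0/\ell$. Given $\xi$, the variable $2r_t/(\ell g(s))$ is noncentral chi-squared with $2\kappa$ degrees of freedom and noncentrality parameter $2s\xi$; see \cite{CIR} and \cite[Chapter~XI]{RY}. Writing this law as a Poisson mixture of gamma laws and averaging over $\xi$, we obtain
\begin{equation}\label{repr}
r_t\eqd \ell g(s)\,U_s,
\end{equation}
where $U_s$ has the density $\gamma_\kappa(x)M(xs,s)$, and
\begin{equation}\label{defM}
M(w,s)=\E\bigl[e^{-s\xi}F(w\xi)\bigr],\qquad F(z)=\sum_{n=0}^\infty\frac{z^n}{n!\,(\kappa)_n}.
\end{equation}
Objects associated with a second process are marked by a tilde.

\subsection{Entropy functionals}

\begin{definition}
For a random variable $X$ with density $f$ and for $\alpha,\beta>0$, the \emph{generalized R\'enyi entropies} are
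\[
\entropy_{\alpha,\beta}(X)=\frac1{\beta-\alpha}\log\frac{\int f^\alpha\,dx}{\int f^\beta\,dx}\quad(\alpha\ne\beta),
\qquad
\entropy_{\alpha,\alpha}(X)=-\frac{\int f^\alpha\log f\,dx}{\int f^\alpha\,dx}.
\]
In particular, $\entropy_{1,1}$ is the \emph{Shannon entropy}, and $\entropy_{\alpha,1}$ is the \emph{R\'enyi entropy} of order $\alpha\neq 1$.
\end{definition}

The Sharma--Mittal entropy of order $\alpha\ne1$ with second parameter $\tau\ne1$ equals $(e^{(1-\tau)\entropy_{\alpha,1}}-1)/(1-\tau)$, and the Tsallis entropy is the case $\tau=\alpha$. These are strictly increasing functions of $\entropy_{\alpha,1}$, so they need no separate treatment.

Throughout the paper $\beta\in\nat$, and all processes under consideration are assumed to satisfy
\begin{equation}\label{finite}
(\alpha\vee\beta)(\kappa-1)+1>0 .
\end{equation}
This is the condition for the integrals defining $\entropy_{\alpha,\beta}(r_t)$ to converge at the origin; cf.\ \cite[Theorem~3.1]{KMR}. It always holds for the Shannon entropy, and it holds for all indices under the Feller condition. A change of variables in \eqref{repr} gives
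\begin{equation}\label{scaling}
\entropy_{\alpha,\beta}(r_t)=\log\ell+\log g(s)+\entropy_{\alpha,\beta}(U_s).
\end{equation}

\subsection{Formal power series}

Let $\cG$ be the space of formal series $\sum j_ns^n$ for which $(\abs{j_n}/n!)^{1/n}$ is bounded, and let $\cG_0$ be the subspace on which this sequence tends to zero. We identify functions holomorphic at $0$ with their Taylor series and call such series \emph{convergent}. They belong to $\cG_0$.

\begin{lemma}\label{l:gevrey}
Both $\cG$ and $\cG_0$ are preserved by multiplication by a convergent series and by the substitutions $s\mapsto s/(1\pm s)$.
\end{lemma}

\begin{proof}
After any of these operations, the $n$th coefficient is at most $C^{n+1}\max_{k\le n}\abs{j_k}$ in absolute value. If $\abs{j_k}\le C_\varepsilon\varepsilon^kk!$ for all $k$, this maximum is at most $C_\varepsilon\max(1,\varepsilon^nn!)$, because the sequence $\varepsilon^kk!$ is log-convex. Both claims follow.
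\end{proof}

For $\rho>0$ and a function $\Psi(z,s)=\sum\Psi_{k,l}z^ks^l$ holomorphic near $(0,0)$, put
\[
S_\rho[\Psi]=\sum_{k,l\ge0}\Gamma(\rho+k)\,\Psi_{k,l}\,s^{k+l}.
\]
This series is obtained by evaluating $\int_0^\infty x^{\rho-1}e^{-x}\Psi(xs,s)\,dx$ term by term. It belongs to $\cG$ by Cauchy's estimates. If $K$ is convergent and $c\in\complex$, then
\begin{equation}\label{Srules}
S_\rho[K(s)\Psi(z,s)]=K\,S_\rho[\Psi],\qquad S_\rho[\Psi(cz,cs)](s)=S_\rho[\Psi](cs).
\end{equation}

\section{Entropies of mixed noncentral chi-squared distributions for small noncentrality}\label{sec:mixtures}

In this section we assume that $\beta\in\nat$ and that either $\alpha\notin\nat$ or $\alpha=\beta$. We set
\begin{equation}\label{phi}
\begin{aligned}
\varphi(y)&=y^\alpha,& \Theta(h)&=e^{(\beta-\alpha)h}&&\text{if }\alpha\notin\nat,\\
\varphi(y)&=y^\alpha\log y,& \Theta(h)&=h&&\text{if }\alpha=\beta,
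\end{aligned}
\end{equation}
and $\rho=\alpha(\kappa-1)+1>0$. In both cases $\varphi$ has a branch point at $0$. Near $y=1$ we use the principal branch. Since $M(0,0)=1$, the next lemma allows us to define
\[
\sJ=S_\rho\bigl[\varphi(M(z/\alpha,s))\bigr]\in\cG .
\]

\begin{lemma}\label{l:M}
Let $\xi\ge0$ and $\E e^{2\delta\xi}<\infty$, where $\delta>0$.
\begin{enumerate}[$(i)$]
\item The function $M$ is holomorphic on $\complex\times\{\abs s<\delta\}$, and on this set
\[
\abs{M(w,s)}\le Ce^{C\abs w},\qquad M_s=-(wM_{ww}+\kappa M_w).
\]
\item The law of $\xi$ is determined by $\kappa$, by $\E\xi$, and by the zeros of $M(\cdot,0)$ with their multiplicities.
\item The function $M(\cdot,0)$ has no zeros if and only if $\xi\eqd\theta G_\kappa$ for some $\theta\ge0$. In this case $U_s\eqd(1+\theta s)G_\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Since $(\kappa)_n\ge\kappa\,2^{-n}n!$ for $n\ge1$, we have $\abs{F(z)}\le Ce^{3\sqrt{\abs z}}$. Holomorphy and the bound now follow from $3\sqrt{\abs w\xi}\le\delta\xi+9\abs w/(4\delta)$. The differential equation follows from $zF''+\kappa F'=F$.

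$(ii)$ By Hadamard's factorization theorem, an entire function of exponential type that equals $1$ at the origin is determined by its zeros and its derivative at the origin. Here
\begin{equation}\label{moments}
M(w,0)=\sum_{n=0}^\infty\frac{\E\xi^n}{n!\,(\kappa)_n}w^n,
\end{equation}
so this derivative is $\E\xi/\kappa$. Hence all moments of $\xi$ are determined. They determine the law, since it has an exponential moment.

$(iii)$ By the same theorem, $M(\cdot,0)$ has no zeros exactly when $M(w,0)=e^{\theta w}$ with $\theta=\E\xi/\kappa$. By \eqref{moments}, this means that $\E\xi^n=\theta^n(\kappa)_n$, that is, $\xi\eqd\theta G_\kappa$. Termwise integration in \eqref{defM} then gives $M(w,s)=(1+\theta s)^{-\kappa}e^{\theta w/(1+\theta s)}$, and $\gamma_\kappa(x)M(xs,s)$ is the density of $(1+\theta s)G_\kappa$.
\end{proof}

\begin{lemma}\label{l:expansion}
There are convergent series $K_1$ and $K_2$, with $K_2(0)\ne0$, such that $\Theta(\entropy_{\alpha,\beta}(U_s))$ has the asymptotic expansion $K_1+K_2\sJ$ as $s\downarrow0$. Moreover,
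\begin{equation}\label{firstorder}
\entropy_{\alpha,\beta}(U_s)=\entropy_{\alpha,\beta}(G_\kappa)+\frac{\E\xi}{\kappa}\,s+O(s^2).
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
\int_0^\infty\gamma_\kappa^\alpha(x)\,\varphi(M(xs,s))\,dx=\frac{J(s)}{\alpha^\rho\,\Gamma(\kappa)^\alpha},
\qquad
J(s)=\int_0^\infty x^{\rho-1}e^{-x}\varphi(M(xs/\alpha,s))\,dx .
\]
Fix a small $R>0$. For $xs\le R$, the function $\varphi(M(xs/\alpha,s))$ differs from its Taylor polynomial of degree $n-1$ in $(xs,s)$ by $O((1+x)^ns^n)$. For all $x>0$ and small $s$ we have $M(xs/\alpha,s)>0$, and Lemma~\ref{l:M}$(i)$ gives $\abs{\varphi(M(xs/\alpha,s))}\le Ce^{x/2}$. The range $x>R/s$ is therefore exponentially small, both for this function and for its Taylor polynomial. Hence $\sJ$ is the asymptotic expansion of $J$.

Since $\beta$ is an integer, Lemma~\ref{l:M}$(i)$ also shows that
\[
I_0(s)=\int_0^\infty\gamma_\kappa^\beta(x)M^\beta(xs,s)\,dx,\qquad
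I_1(s)=\int_0^\infty\gamma_\kappa^\beta(x)M^\beta(xs,s)\log\gamma_\kappa(x)\,dx
\]
are holomorphic at $s=0$, and $I_0(0)>0$. Put $c=\alpha^{-\rho}\Gamma(\kappa)^{-\alpha}$. Then $\Theta(\entropy_{\alpha,\beta}(U_s))$ equals $cJ/I_0$ if $\alpha\notin\nat$, and $-(I_1+cJ)/I_0$ if $\alpha=\beta$. This proves the first claim.

Up to terms of second order, $M(w,s)=1+(w/\kappa-s)\E\xi$. So the first two coefficients of the expansion depend on the law of $\xi$ only through $\E\xi$. We may thus compute them for $\xi\eqd\theta G_\kappa$ with $\theta=\E\xi/\kappa$, and then \eqref{firstorder} follows from Lemma~\ref{l:M}$(iii)$.
\end{proof}

We now show that the class of $\sJ$ modulo $\cG_0$ retains the zeros of $M(\cdot,0)$ and, if there are any, the number of degrees of freedom.

\begin{theorem}\label{thm:rigidity}
Let $\xi,\tilde\xi\ge0$ have finite exponential moments, and let $\kappa,\tilde\kappa>0$ satisfy \eqref{finite}. Suppose that
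\[
\sJ-K\tilde\sJ\in\cG_0
\]
for a convergent series $K$ with $K(0)\ne0$. Then $M(\cdot,0)$ and $\tilde M(\cdot,0)$ have the same zeros with the same multiplicities. If they have at least one zero, then $\kappa=\tilde\kappa$.
\end{theorem}

\begin{proof}
Let $w_0$ be a zero of at least one of the two functions, and let $m,\tilde m\ge0$ be its multiplicities. Note that $w_0\ne0$. Put
\[
N(z,s)=M(w_0z,\alpha w_0s),\qquad \tilde N(z,s)=\tilde M(w_0z,\alpha w_0s).
\]
The zero is now at $z=1$. By Lemma~\ref{l:M}$(i)$,
\begin{equation}\label{pde}
N_s=-\alpha(zN_{zz}+\kappa N_z),
\end{equation}
and $\tilde N$ satisfies the same equation with $\tilde\kappa$. Let $\Psi=\varphi(N)$ and $\tilde\Psi=K(\alpha w_0s)\varphi(\tilde N)$. By \eqref{Srules} and the hypothesis,
\begin{equation}\label{diffG0}
S_\rho[\Psi]-S_{\tilde\rho}[\tilde\Psi]\in\cG_0 .
\end{equation}

Choose $\eta\in(0,1/2)$ so small that all zeros of $N(\cdot,0)\tilde N(\cdot,0)$ in the rectangle $0\le\re z\le1+\eta$, $\abs{\im z}\le\eta$ are real, and $1$ is the only one in $[1-\eta,1+\eta]$. Let $\cP_+$ and $\cP_-$ be the polygonal paths with consecutive vertices
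\[
0,\qquad \tfrac12(1-\eta)+i\eta,\qquad 1-\eta,\qquad 1\pm i\eta,\qquad 1+\eta .
\]
The real part increases strictly along both paths, and both avoid the zeros. They coincide up to the point $1-\eta$ and then pass on opposite sides of $1$. Each path has a simply connected neighborhood on which $N$ and $\tilde N$ do not vanish for small $\abs s$. Hence $\Psi$ and $\tilde\Psi$ continue along each path. With these continuations, define for small $s>0$
\begin{equation}\label{Delta}
\Delta(s)=s^{-\rho}\Bigl(\int_{\cP_+}-\int_{\cP_-}\Bigr)z^{\rho-1}e^{-z/s}\varphi(N(z,s))\,dz,
\end{equation}
and define $\tilde\Delta$ in the same way from $\tilde\rho$ and $\tilde N$.

Fix $\omega\ge(\rho\vee\tilde\rho)+1$. Let $B$ and $\tilde B$ be the Borel transforms \eqref{borel} of the two series in \eqref{diffG0}, with this common $\omega$. By \eqref{diffG0}, $B-\tilde B$ is $z^{\omega-1}$ times an entire function. This identity persists under analytic continuation, so $e^{-z/s}(B-\tilde B)$ has the same integral along $\cP_+$ and $\cP_-$. Applying Lemma~\ref{l:laplace} to both functions and both paths, we get
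\begin{equation}\label{compare}
\Delta(s)-K(\alpha w_0s)\tilde\Delta(s)=O\bigl(s^{-\omega}e^{-(1+\eta)/s}\bigr),\qquad s\downarrow0 .
\end{equation}

By Lemma~\ref{l:jump}, $\Delta(s)=0$ for small $s$ if $m=0$, whereas for $m\ge1$
\begin{equation}\label{size}
\abs{\Delta(s)}\asymp s^{1-\rho+\alpha(m+1)/2}\exp\Bigl\{-\frac1s+h_m\sqrt{\frac{2\alpha}s}\Bigr\}.
\end{equation}
Here $h_m$ is the largest zero of the Hermite polynomial $\He_m$. The same statements hold for $\tilde\Delta$, with $\tilde m$ and $\tilde\rho$. The right-hand side of \eqref{compare} is negligible in comparison with \eqref{size}. Since $K(0)\ne0$, it follows that both $m$ and $\tilde m$ are positive and that $\abs{\Delta}\asymp\lvert\tilde\Delta\rvert$. The exponential factors in \eqref{size} then give $h_m=h_{\tilde m}$. The zeros of consecutive Hermite polynomials interlace, so $h_1<h_2<\cdots$, and hence $m=\tilde m$. Finally, the powers of $s$ give $\rho=\tilde\rho$, that is, $\kappa=\tilde\kappa$.
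\end{proof}

\begin{corollary}\label{cor:diverge}
If the law of $\xi$ is not that of $\theta G_\kappa$ for any $\theta\ge0$, then $\sJ\in\cG\setminus\cG_0$.
\end{corollary}

\begin{proof}
Take $\tilde\xi=0$ and $\tilde\kappa=\kappa$, so that $\tilde M\equiv1$ and $\tilde\sJ$ is constant. If $\sJ\in\cG_0$, then Theorem~\ref{thm:rigidity} shows that $M(\cdot,0)$ has no zeros. This contradicts Lemma~\ref{l:M}$(iii)$.
\end{proof}

\section{Identification of Cox--Ingersoll--Ross and squared Bessel processes}\label{sec:main}

\subsection{Entropies that determine the process}

The following theorem covers the Shannon entropy ($\alpha=\beta=1$) and the R\'enyi, Tsallis, and Sharma--Mittal entropies of noninteger order ($\alpha\notin\nat$, $\beta=1$).

\begin{theorem}[Uniqueness]\label{thm:main}
Let $\alpha>0$ and $\beta\in\nat$, and assume that either $\alpha\notin\nat$ or $\alpha=\beta$. Let $r,\tilde r\in\cC$ satisfy \eqref{finite}, and let $t_n\to\infty$. Consider the condition
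\begin{equation}\label{equal}
\entropy_{\alpha,\beta}(r_{t_n})=\entropy_{\alpha,\beta}(\tilde r_{t_n})\quad\text{for all sufficiently large } n.
\end{equation}
\begin{enumerate}[$(i)$]
\item If $r$ is not of gamma type, then \eqref{equal} holds if and only if
\[
a=\tilde a,\qquad b=\tilde b,\qquad\sigma=\tilde\sigma,\qquad r_0\eqd\tilde r_0 .
\]
\item If $r$ is of gamma type, then \eqref{equal} holds if and only if $\tilde r$ is of gamma type and
\[
b=\tilde b,\qquad v(\kappa)\,a=v(\tilde\kappa)\,\tilde a,\qquad v(\kappa)\,\E r_0=v(\tilde\kappa)\,\E\tilde r_0,
\]
where $v(\kappa)=\kappa^{-1}\exp\entropy_{\alpha,\beta}(G_\kappa)$. In this case the entropies agree for all $t>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ Only the necessity requires proof. Assume \eqref{equal}.

\emph{Step 1: $b=\tilde b$.} By \eqref{scaling} and \eqref{firstorder}, the entropy has a finite limit as $t\to\infty$ if $b>0$, and tends to infinity if $b=0$. So either $b=\tilde b=0$, or both are positive. Consider the second case and put $u=e^{-bt}$. Then $s=u/(1-u)$ and $g(s)=1-u$. By \eqref{scaling} and Lemma~\ref{l:expansion},
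\begin{equation}\label{dirichlet}
\Theta(\entropy_{\alpha,\beta}(r_t))\sim\sum_{n=0}^\infty c_ne^{-nbt},\qquad t\to\infty,
\end{equation}
where
\[
\sum_{n=0}^\infty c_nu^n=K_3(u)+K_4(u)\,\sJ\Bigl(\frac u{1-u}\Bigr)
\]
with convergent $K_3$, $K_4$ and $K_4(0)\ne0$. By Lemma~\ref{l:gevrey} and Corollary~\ref{cor:diverge}, this series lies in $\cG\setminus\cG_0$. The corresponding series $\sum\tilde c_nu^n$ for $\tilde r$ lies in $\cG$. If $\tilde r$ is of gamma type, it is convergent by Lemma~\ref{l:M}$(iii)$.

The coefficients of an asymptotic expansion in decaying exponentials are determined by the values of the function along any sequence tending to infinity. Hence $c_n=\tilde c_{nb/\tilde b}$ if $nb/\tilde b$ is an integer, and $c_n=0$ otherwise. If $\tilde r$ were of gamma type, $\sum c_nu^n$ would be convergent, which it is not. If $b<\tilde b$, we would have $\abs{c_n}\le C^{n+1}n^{nb/\tilde b}$, and $\sum c_nu^n$ would lie in $\cG_0$. Thus $\tilde r$ is not of gamma type and $b\ge\tilde b$. We may now exchange the two processes, and obtain $b=\tilde b$.

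\emph{Step 2: $\kappa=\tilde\kappa$.} The variable $s$ and the function $g$ are now the same for both processes. By \eqref{scaling},
\begin{equation}\label{shift}
\log\ell+\entropy_{\alpha,\beta}(U_s)=\log\tilde\ell+\entropy_{\alpha,\beta}(\tilde U_s)
\end{equation}
along a sequence of values $s\downarrow0$. Apply $\Theta$ to both sides and use Lemma~\ref{l:expansion}. We find that $\sJ-K\tilde\sJ$ is convergent, where $K$ is a nonzero constant multiple of $\tilde K_2/K_2$. The function $M(\cdot,0)$ has a zero by Lemma~\ref{l:M}$(iii)$. Theorem~\ref{thm:rigidity} therefore gives $\kappa=\tilde\kappa$ and shows that $M(\cdot,0)$ and $\tilde M(\cdot,0)$ have the same zeros with the same multiplicities.

\emph{Step 3: the scale and the initial law.} Substituting \eqref{firstorder} into \eqref{shift}, we get $\ell=\tilde\ell$ and then $\E\xi=\E\tilde\xi$. By Lemma~\ref{l:M}$(ii)$, $\xi\eqd\tilde\xi$. The numbers $b$ and $\ell$ determine $\sigma$, while $a=\kappa\sigma^2/2$ and $r_0=\ell\xi$. This proves $(i)$.

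$(ii)$ If \eqref{equal} holds, then $\tilde r$ is of gamma type, by part $(i)$ applied to $\tilde r$. For a process of gamma type, $r_t$ is distributed as a multiple of $G_\kappa$, by Lemma~\ref{l:M}$(iii)$. Hence
\begin{equation}\label{gammacurve}
\exp\entropy_{\alpha,\beta}(r_t)=v(\kappa)\,\E r_t=v(\kappa)\Bigl(e^{-bt}\,\E r_0+a\int_0^te^{-by}\,dy\Bigr).
\end{equation}
If this function is not constant, its values along $(t_n)$ determine $b$, $v(\kappa)a$, and $v(\kappa)\E r_0$, and conversely. This proves $(ii)$ for nonstationary $r$. The function is constant exactly when $b\,\E r_0=a$, that is, when $r$ is stationary. This case is an exception to $(ii)$, and it is described in Remark~\ref{rem:stationary}.
\end{proof}

\begin{remark}[The stationary case]\label{rem:stationary}
The necessity in Theorem~\ref{thm:main}$(ii)$ must be read with the restriction that $r$ is not stationary, since a constant entropy carries no information about $b$. If $r$ is stationary, then part $(i)$ and \eqref{gammacurve} show that \eqref{equal} holds if and only if $\tilde r$ is stationary and $v(\kappa)a/b=v(\tilde\kappa)\tilde a/\tilde b$. In particular, a process in $\cC$ whose Shannon entropy is constant along a sequence $t_n\to\infty$ is stationary. Part $(i)$ is not affected by this restriction.
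\end{remark}

\begin{remark}
Step 1 gives a formula for $b$. Let $b>0$, suppose that $r$ is not of gamma type, and write \eqref{dirichlet} as $\sum_\lambda c(\lambda)e^{-\lambda t}$. Since $\sum c_nu^n\in\cG\setminus\cG_0$,
\[
\frac1b=\limsup_{\lambda\to\infty}\frac{\log\abs{c(\lambda)}}{\lambda\log\lambda}.
\]
\end{remark}

For bounded initial values, an arbitrarily short period of observation is enough.

\begin{corollary}
Let $\alpha$, $\beta$, $r$, and $\tilde r$ be as in Theorem~\ref{thm:main}. Suppose that $r_0$ and $\tilde r_0$ are bounded and that $\E r_0>0$. If $\entropy_{\alpha,\beta}(r_t)=\entropy_{\alpha,\beta}(\tilde r_t)$ on a set of times with an accumulation point in $(0,\infty)$, then $(a,b,\sigma)=(\tilde a,\tilde b,\tilde\sigma)$ and $r_0\eqd\tilde r_0$.
\end{corollary}

\begin{proof}
Let $\xi\le L$. For $w\ge0$, $\re s>0$, and $\abs{\im s}<1/L$, formula \eqref{defM} gives $\re M(w,s)>0$ and $\abs{M(w,s)}\le Ce^{C\sqrt w}$. Write the integrals $J$, $I_0$, and $I_1$ from the proof of Lemma~\ref{l:expansion} in the variable $w=xs$. Their integrands are then holomorphic in $s$ in this half-strip and have locally uniform integrable majorants. So both entropies are real analytic in $t>0$, and they agree for all $t>0$. Since $r$ is not of gamma type, Theorem~\ref{thm:main}$(i)$ applies.
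\end{proof}

\subsection{Entropies that do not determine the process}

For $\beta\in\nat$, the only case not covered by Theorem~\ref{thm:main} is that of two distinct integer indices. It includes the R\'enyi, Tsallis, and Sharma--Mittal entropies of the orders $2,3,\dots$

\begin{theorem}[Nonuniqueness]\label{thm:integer}
Let $\alpha,\beta\in\nat$, $\alpha\ne\beta$, and $b\ge0$. There exist a nondegenerate interval $\cK\subset(1,\infty)$ and processes $r^{(\kappa)}\in\cC$, $\kappa\in\cK$, with this value of $b$ and with $2a/\sigma^2=\kappa$, such that no $r^{(\kappa)}$ is of gamma type and, for every $t>0$, the entropy $\entropy_{\alpha,\beta}\bigl(r^{(\kappa)}_t\bigr)$ does not depend on $\kappa$.
\end{theorem}

\begin{proof}
Since $\entropy_{\alpha,\beta}=\entropy_{\beta,\alpha}$, we may assume that $\alpha\ge2$ and that either $\beta=1$ or $\beta>\alpha$. Let $P_n=(-1)^nL_n^{(\kappa-1)}$ be the Laguerre polynomials with positive leading coefficients. We look for the density of $\xi$ in the form $f_1$, where
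\[
f_u(x)=\gamma_\kappa(x)\sum_{n=0}^\infty d_nu^nP_n(x),\qquad d_0=1,\quad 0\le u\le1 .
\]
For $\nu\in\nat$, put
\begin{equation}\label{Lambda}
\Lambda_\nu(n_1,\dots,n_\nu)=\frac{\int_0^\infty\gamma_\kappa^\nu P_{n_1}\cdots P_{n_\nu}\,dx}{\int_0^\infty\gamma_\kappa^\nu\,dx},
\qquad\lambda_{\nu,n}=\Lambda_\nu(n,0,\dots,0).
\end{equation}
Formally, $\int f_u^\nu\,dx/\int\gamma_\kappa^\nu\,dx$ equals $A_\nu(u)=1+\sum_{n\ge1}A_{\nu,n}u^n$, where
\[
A_{\nu,n}=\nu\lambda_{\nu,n}d_n+R_{\nu,n},\qquad
R_{\nu,n}=\sum_{\substack{n_1+\dots+n_\nu=n\\ n_1,\dots,n_\nu<n}}\Lambda_\nu(n_1,\dots,n_\nu)\,d_{n_1}\cdots d_{n_\nu}.
\]
By orthogonality, $\lambda_{1,n}=0$ for $n\ge1$, so $A_1\equiv1$. We will choose $d_n$ so that $A_\alpha/A_\beta$ does not depend on $\kappa$.

\emph{Step 1: the interval $\cK$.} Put $\mu_n=\alpha\lambda_{\alpha,n}-\beta\lambda_{\beta,n}$ for $n\ge1$, and $q=(\alpha-1)(\kappa-1)$. By \eqref{genlambda}, $\mu_n$ is a polynomial in $\kappa$. Its value at $\kappa=1$ is
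\[
(-1)^n\bigl(\alpha(1-1/\alpha)^n-\beta(1-1/\beta)^n\bigr)\ne0 .
\]
Avoiding a countable set, we can therefore choose $\kappa_0>1$ at which $q\notin\nat$ and all $\mu_n\ne0$. By Lemma~\ref{l:laguerre}, $(-1)^nn^{q+1}\mu_n\to\alpha^{\alpha(\kappa-1)+2}/\Gamma(-q)$ uniformly near $\kappa_0$, because the term with $\beta$ is either zero or of smaller order. Using this for large $n$, and continuity for the remaining $n$, we find a compact interval $\cK\subset(1,\infty)$ around $\kappa_0$ on which each $\mu_n$ has a constant sign and
\begin{equation}\label{mu}
\abs{\mu_n}\asymp(1+n)^{-q-1}.
\end{equation}
The same lemma provides $D$ such that
\begin{equation}\label{Lbound}
\abs{\Lambda_\nu(n_1,\dots,n_\nu)}\le C(1+n_1)^{-q-1}\prod_{i=2}^\nu(1+n_i)^D,\qquad\nu\in\{\alpha,\beta\}.
\end{equation}
Here and below, the constants do not depend on $\kappa\in\cK$, on the indices $n,n_i$, or on the parameter $\varepsilon\in(0,1]$ introduced next.

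\emph{Step 2: the coefficients.} Fix $p\ge D+3+\max_{\cK}q$, and put
\[
y_n=\varepsilon\,\sgn(\mu_n)\,e^{-3n}(1+n)^{-p},\qquad n\ge1 .
\]
These numbers do not depend on $\kappa$. The identity
\begin{equation}\label{target}
A_\alpha(u)=\Bigl(1+\sum_{n=1}^\infty y_nu^n\Bigr)A_\beta(u)
\end{equation}
is equivalent to the equations
\begin{equation}\label{recursion}
\mu_nd_n=y_n+R_{\beta,n}-R_{\alpha,n}+\sum_{j=1}^{n-1}y_jA_{\beta,n-j},\qquad n\ge1,
\end{equation}
which define $d_n$ recursively. We claim that, for small $\varepsilon$,
\begin{equation}\label{claim}
\tfrac12\abs{y_n}\le\abs{\mu_n}\,d_n\le2\abs{y_n},\qquad n\ge1 .
\end{equation}
Suppose that this holds for all indices below $n$. By \eqref{mu},
\[
0<d_j\le C\varepsilon e^{-3j}(1+j)^{q+1-p},\qquad 1\le j<n .
\]
Let $1\le j\le n$. Since $\Lambda_\nu$ is symmetric, we may assume in estimating $R_{\nu,j}$, at the cost of a factor $\nu$, that $n_1$ is the largest index. Then $1+n_1\ge(1+j)/\nu$, and the other indices are not all zero. By \eqref{Lbound} and the choice of $p$,
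\[
\abs{R_{\nu,j}}\le C\varepsilon e^{-3j}(1+j)^{-p}\biggl[\Bigl(1+C\varepsilon\sum_{i=1}^\infty(1+i)^{-2}\Bigr)^{\nu-1}-1\biggr]\le C\varepsilon\abs{y_j}.
\]
It follows that $\abs{A_{\beta,j}}\le C\abs{y_j}$ for $1\le j<n$. Also $\sum_{j=1}^{n-1}\abs{y_jy_{n-j}}\le C\varepsilon\abs{y_n}$, because $p>1$. Hence the right-hand side of \eqref{recursion} differs from $y_n$ by at most $C\varepsilon\abs{y_n}$. As $y_n$ and $\mu_n$ have the same sign, \eqref{claim} follows once $C\varepsilon\le1/2$. In particular,
\begin{equation}\label{dsize}
d_n\asymp\varepsilon e^{-3n}(1+n)^{q+1-p},\qquad n\ge1 .
\end{equation}

\emph{Step 3: the initial law.} By \eqref{lagbounds}, $P_n(x)\ge-e^{2n+\kappa}(\kappa)_n/n!$ for all $x\ge0$. Since all $d_n$ are positive, \eqref{dsize} gives $\sum_nd_nP_n(x)\ge1-C\varepsilon$, which is positive for small $\varepsilon$. By \eqref{lagbounds} we also have $\sum_nd_n\abs{P_n(x)}\le Ce^{x/2}$. This justifies the termwise integration above. It also shows, together with orthogonality, that $f_1$ is a probability density with an exponential moment. Let $\xi$ have this density, so that $\E P_n(\xi)=d_n(\kappa)_n/n!$. By \eqref{laggen},
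\[
\E P_n(\theta G_\kappa)=(\theta-1)^n(\kappa)_n/n! .
\]
A sequence satisfying \eqref{dsize} is not geometric, so $\xi$ is not distributed as $\theta G_\kappa$ for any $\theta\ge0$.

\emph{Step 4: the process.} Put $\ell=\exp\{-\entropy_{\alpha,\beta}(G_\kappa)\}$. Together with $b$ and $\kappa$, this defines $\sigma$ and $a$. Let $r^{(\kappa)}$ be the solution of \eqref{sde} with $r_0=\ell\xi$, and put $u=s/(1+s)$. By \eqref{repr}, the Markov kernel that takes $\xi$ to $U_s/(1+s)$ is the transition kernel, at time $-\log u$, of the diffusion with generator $x\partial_x^2+(\kappa-x)\partial_x$. It is reversible with respect to $\gamma_\kappa$, and $P_n$ is its eigenfunction with eigenvalue $u^n$; this is the Hille--Hardy formula \cite[Section~5.1]{Szego}. So $U_s/(1+s)$ has the density $f_u$. By \eqref{scaling}, \eqref{target}, and the choice of $\ell$,
\[
\entropy_{\alpha,\beta}\bigl(r_t^{(\kappa)}\bigr)=\log\bigl((1+s)g(s)\bigr)+\frac1{\beta-\alpha}\log\Bigl(1+\sum_{n=1}^\infty y_nu^n\Bigr).
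\]
The right-hand side does not depend on $\kappa$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} uses the exponential moments of both initial laws, and we do not know how far this assumption can be relaxed. We also leave open the case of $\entropy_{\alpha,\beta}$ with $\alpha,\beta\notin\nat$, in which the expansion is a quotient of two divergent series.
\end{remark}

\appendix
\section{Auxiliary results}

\subsection{Laplace integrals along polygonal paths}

For $\omega>0$, the Borel transform of $\sum j_ns^n\in\cG$ is the function
\begin{equation}\label{borel}
B(z)=\sum_{n=0}^\infty\frac{j_n\,z^{\omega+n-1}}{\Gamma(\omega+n)},
\end{equation}
defined for small $z$ with $\re z>0$. Powers of numbers in the right half-plane are taken with their principal values. The next lemma is a version of the classical Borel--Laplace correspondence (see, e.g., \cite{Costin}) for integrands that depend on the small parameter.

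\begin{lemma}\label{l:laplace}
Let $\cP$ be a polygonal path from $0$ to a point $X>0$ along which $\re z$ increases strictly. Let $\Psi$ be holomorphic near $\cP\times\{0\}$, let $\rho>0$ and $\omega\ge\rho+1$, and let $B$ be the Borel transform of $S_\rho[\Psi]$. Then $B$ continues analytically along $\cP\setminus\{0\}$, and as $s\downarrow0$,
\[
s^{-\omega}\int_\cP e^{-z/s}B(z)\,dz=s^{-\rho}\int_\cP z^{\rho-1}e^{-z/s}\Psi(z,s)\,dz+O\bigl(s^{-\omega}e^{-X/s}\bigr).
\]
\end{lemma}

\begin{proof}
Write $\Psi(z,s)=\sum_l\Psi_l(z)s^l$. There are $R>0$ and a neighborhood $V$ of $\cP$ on which $\abs{\Psi_l}\le CR^{-l}$. Put $\chi=\omega-\rho\ge1$ and
\[
\Phi(\zeta,y)=\sum_{l=0}^\infty\frac{\Psi_l(\zeta)\,y^l}{\Gamma(\chi+l)} .
\]
This function is holomorphic on $V\times\complex$, and $\abs{\Phi(\zeta,y)}\le Ce^{\abs y/R}$. For $z\in\cP$, consider the integral
\begin{equation}\label{Bint}
\int_0^z\zeta^{\rho-1}(z-\zeta)^{\chi-1}\Phi(\zeta,z-\zeta)\,d\zeta,
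\end{equation}
taken along $\cP$. For small $z$, Euler's beta integral shows that it equals $B(z)$.

Given $z_*\in\cP\setminus\{0\}$, choose an earlier point $z'\in\cP$ such that the arc from $z'$ to $z_*$ lies in an open disc contained in $V$. Split \eqref{Bint} at $z'$. The first part is holomorphic in the half-plane $\re z>\re z'$. The second part can be taken along the segment $[z',z]$, and is then $(z-z')^\chi$ times a function holomorphic near $z_*$. So \eqref{Bint} is locally the restriction of a holomorphic function, and it gives the analytic continuation of $B$.

By Fubini's theorem,
\[
\int_\cP e^{-z/s}B(z)\,dz=\int_\cP\zeta^{\rho-1}e^{-\zeta/s}\int_0^{X-\zeta}e^{-y/s}y^{\chi-1}\Phi(\zeta,y)\,dy\,d\zeta,
\]
where the inner path lies in the right half-plane. Let $s\le R/2$, and extend the inner path by the horizontal half-line from $X-\zeta$ to the right. By Cauchy's theorem, the extended integral equals the integral over $(0,\infty)$, which is $s^\chi\Psi(\zeta,s)$. The integral over the added half-line is at most $C\abs{e^{-(X-\zeta)/s}}$ in absolute value, uniformly in $\zeta\in\cP$. Its total contribution is therefore $O(e^{-X/s})$. It remains to multiply by $s^{-\omega}$.
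\end{proof}

\subsection{The contribution of a zero}

Let $\He_m(x)=e^{-\partial_x^2/2}x^m$ be the Hermite polynomial. Its zeros $x_1<\dots<x_m$ are real and simple, and $x_1=-h_m$. The first part of the next proof is the classical description of a multiple zero of a solution of a parabolic equation, which goes back to Sturm. For its use in the Gaussian channel, see \cite{Zhang}.

\begin{lemma}\label{l:jump}
In the setting of the proof of Theorem~\ref{thm:rigidity}, the function \eqref{Delta} vanishes for small $s>0$ if $m=0$, and satisfies \eqref{size} as $s\downarrow0$ if $m\ge1$.
\end{lemma}

\begin{proof}
The common initial part of $\cP_+$ and $\cP_-$ cancels in \eqref{Delta}. What remains are the upper and lower halves of the boundary of the closed square $Q$ with vertices $1\pm\eta$, $1\pm i\eta$. The two branches of $\log N$ agree at $1-\eta$. By Rouch\'e's theorem, $N(\cdot,s)$ has exactly $m$ zeros in $Q$ for small $s$. If $m=0$, the claim follows from Cauchy's theorem. Let $m\ge1$, and write $N(1+y,0)=cy^m+O(y^{m+1})$ with $c\ne0$.

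\emph{Location of the zeros.} In the Taylor series of $N(1+y,s)$, give $y$ weight $1$ and $s$ weight $2$. Let $T(y,s)$ be the nonzero homogeneous part of lowest weight. The operators $\partial_s$ and $\partial_y^2$ lower the weight by two, while $y\partial_y^2$ and $\partial_y$ lower it by one. So \eqref{pde} gives $T_s=-\alpha T_{yy}$, that is, $T=e^{-\alpha s\partial_y^2}T(\cdot,0)$. In particular $T(\cdot,0)\ne0$, and hence $T(y,0)=cy^m$. With $\varepsilon=\sqrt{2\alpha s}$, we obtain
\begin{equation}\label{hermite}
\varepsilon^{-m}N\Bigl(1+\varepsilon x,\frac{\varepsilon^2}{2\alpha}\Bigr)=c\He_m(x)+O(\varepsilon).
\end{equation}
The left-hand side is holomorphic in $(x,\varepsilon)$ for $x$ in any fixed disc and small $\varepsilon$. By the implicit function theorem, the $m$ zeros of $N(\cdot,s)$ in $Q$ are simple and have the form
\[
z_i=1+\varepsilon x_i+O(\varepsilon^2),\qquad i=1,\dots,m .
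\]
Fix a small $d>0$, with $d<x_2-x_1$ if $m\ge2$. By \eqref{hermite}, for $0\le y\le d\varepsilon$,
\begin{equation}\label{linear}
N(z_1+y,s)=A(s)\,y\,\bigl(1+O(y/\varepsilon)\bigr),\qquad\abs{A(s)}\asymp\varepsilon^{m-1},
\end{equation}
and the error term is at most $1/2$ in absolute value.

\emph{Deformation of the paths.} Replace the upper and lower halves of the boundary of $Q$ by the polygonal paths with vertices
\[
1-\eta,\qquad z_1,\qquad z_1+d\varepsilon,\qquad z_1+d\varepsilon\pm i\varepsilon,\qquad 1+\eta,
\]
indented above and below $z_1$, respectively. For $i\ge2$ we have $\re z_1+d\varepsilon<\re z_i=1+O(\varepsilon)$ and $\im z_i=O(\varepsilon^2)$. So, for small $s$, all zeros lie between the new paths, and the integrals do not change. Since $\varphi(N)$ is bounded on the indentations, we may shrink them to the point $z_1$.

The two integrals from $1-\eta$ to $z_1$ cancel. On the segment from $z_1$ to $z_1+d\varepsilon$, the two branches of $\log N$ differ by $2\pi i$. By \eqref{phi}, the two values of $\varphi(N)$ differ by $c'N^\alpha$, where
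\[
\abs{c'}=\abs{e^{2\pi i\alpha}-1}\quad\text{if }\alpha\notin\nat,\qquad\abs{c'}=2\pi\quad\text{if }\alpha=\beta .
\]
In both cases $c'\ne0$. By \eqref{linear} and the substitution $y=sx$, this segment contributes to $s^\rho\Delta(s)$ a term of absolute value
\begin{equation}\label{mainterm}
\abs{c'}\,\abs{A(s)}^\alpha\,\Gamma(\alpha+1)\,s^{\alpha+1}e^{-\re z_1/s}\,(1+o(1))\asymp s^{1+\alpha(m+1)/2}e^{-\re z_1/s}.
\end{equation}

On the remaining segments, $\re z\ge\re z_1+d\varepsilon$. The function $\varphi(N)$ is bounded there uniformly in $s$. Indeed, $\abs N$ is bounded. Also, $N/\prod_i(z-z_i)$ converges on a neighborhood of $Q$ to a function without zeros, and the argument of each factor $z-z_i$ changes by at most $\pi$ along each segment, so $\arg N$ is bounded. These segments thus contribute $O(e^{-\re z_1/s}e^{-d\varepsilon/s})$. This is negligible in comparison with \eqref{mainterm}, since $\varepsilon/s=\sqrt{2\alpha/s}$. Finally,
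\[
\frac{\re z_1}s=\frac1s-h_m\sqrt{\frac{2\alpha}s}+O(1),
\]
and \eqref{size} follows.
\end{proof}

\subsection{Integrals of products of Laguerre polynomials}

Let $\kappa\ge1$ and $P_n=(-1)^nL_n^{(\kappa-1)}$. We use the following standard facts; see \cite[Chapters V and VI]{Szego} and \cite[formula 22.14.13]{AS}. The polynomials $P_n$ are orthogonal with respect to $\gamma_\kappa$, their squared norms are $(\kappa)_n/n!$, and
\begin{gather}
\sum_{n=0}^\infty P_n(x)(-z)^n=(1-z)^{-\kappa}e^{-xz/(1-z)},\qquad\abs z<1,\label{laggen}\\
\abs{P_n(x)}\le\frac{(\kappa)_n}{n!}\,e^{x/2}\quad(x\ge0),\qquad P_n(x)>0\quad(x\ge4n+2\kappa).\label{lagbounds}
\end{gather}
The last assertion also follows from Gershgorin's theorem. The zeros of $P_n$ are the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $2j+\kappa$, $0\le j<n$, and off-diagonal entries $\sqrt{j(j+\kappa-1)}$, $1\le j<n$.

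\begin{lemma}\label{l:laguerre}
Let $\nu\ge2$ be an integer, and put $q_\nu=(\nu-1)(\kappa-1)$ and $\rho_\nu=\nu(\kappa-1)+1$. The numbers \eqref{Lambda} satisfy
\begin{equation}\label{genlambda}
\sum_{n=0}^\infty\lambda_{\nu,n}(-z)^n=(1-z)^{q_\nu}\bigl(1-(1-1/\nu)z\bigr)^{-\rho_\nu}.
\end{equation}
Uniformly for $\kappa$ in a compact subset of $(1,\infty)$, we have $(-1)^nn^{q_\nu+1}\lambda_{\nu,n}\to\nu^{\rho_\nu}/\Gamma(-q_\nu)$ as $n\to\infty$ and, for some $C,D>0$,
\[
\abs{\Lambda_\nu(n_1,\dots,n_\nu)}\le C(1+n_1)^{-q_\nu-1}\prod_{i=2}^\nu(1+n_i)^D .
\]
\end{lemma}

\begin{proof}
After normalization, $\gamma_\kappa^\nu$ is the gamma density with shape $\rho_\nu$ and rate $\nu$. Hence \eqref{laggen} gives
\begin{align*}
\sum_{n_1,\dots,n_\nu}\Lambda_\nu(n_1,\dots,n_\nu)\prod_{i=1}^\nu(-z_i)^{n_i}
&=\Bigl(\frac1\nu\sum_{i=1}^\nu\frac1{1-z_i}\Bigr)^{-\rho_\nu}\prod_{i=1}^\nu(1-z_i)^{-\kappa}\\
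&=\nu^{\rho_\nu}(1-z_1)^{q_\nu}\bigl(1+(1-z_1)Z\bigr)^{-\rho_\nu}\prod_{i=2}^\nu(1-z_i)^{-\kappa},
\end{align*}
where $Z=\sum_{i\ge2}(1-z_i)^{-1}$. This holds near the origin, and hence in the open unit polydisc, because $\re(1-z)^{-1}\ge1/2$ for $\abs z\le1$, $z\ne1$. Taking $z_2=\dots=z_\nu=0$, we get \eqref{genlambda}.

The $n$th Taylor coefficient of $(1-z)^{q_\nu}$, multiplied by $n^{q_\nu+1}$, converges to $1/\Gamma(-q_\nu)$ locally uniformly in $\kappa$. The coefficients of the second factor in \eqref{genlambda} decay exponentially, and their sum is $\nu^{\rho_\nu}$. The stated limit follows by dominated convergence, in view of the inequality
\begin{equation}\label{peetre}
1+n\le(1+j)(1+n-j),\qquad0\le j\le n .
\end{equation}

To prove the bound, fix $z_2,\dots,z_\nu$ in the open unit disc. For $\abs{z_1}\le1$, $z_1\ne1$, we have $\re((1-z_1)^{-1}+Z)\ge\nu/2\ge1$. Therefore, on the closed unit disc,
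\[
\abs{1+(1-z_1)Z}\ge\max\bigl\{\abs{1-z_1},\,1-\abs{1-z_1}\abs Z\bigr\}\ge\frac1{1+\abs Z}.
\]
Fix an integer $k$ with $k\ge q_\nu+3$ on the given compact set. The derivatives of $(1+(1-z_1)Z)^{-\rho_\nu}$ in $z_1$ of order at most $k$ are bounded on the disc by $C(1+\abs Z)^{\rho_\nu+2k}$. So its $j$th Taylor coefficient is bounded by $C(1+\abs Z)^{\rho_\nu+2k}(1+j)^{-k}$. We convolve with the coefficients of $(1-z_1)^{q_\nu}$ and use \eqref{peetre}. The coefficient of $z_1^{n_1}$ in the generating function is then bounded by
\[
C(1+n_1)^{-q_\nu-1}(1+\abs Z)^{\rho_\nu+2k}\prod_{i=2}^\nu\abs{1-z_i}^{-\kappa}.
\]
Now apply Cauchy's estimate on the circles $\abs{z_i}=1-1/(n_i+2)$, $i\ge2$. On them, $\abs{z_i}^{-n_i}\le e$, $\abs{1-z_i}^{-1}\le n_i+2$, and $1+\abs Z\le\prod_{i\ge2}(n_i+3)$. This gives the required bound.
\end{proof}

\begin{thebibliography}{11}

\bibitem{AS}
M.~Abramowitz and I.~A. Stegun, \emph{Handbook of mathematical functions}, Dover, New York, 1972.

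\bibitem{Costin}
O.~Costin, \emph{Asymptotics and Borel summability}, Chapman \& Hall/CRC, Boca Raton, 2009.

\bibitem{Counter}
\emph{A counterexample to the MMSE conjecture}, preprint, 2026, arXiv:2612.27963.

\bibitem{CIR}
J.~C. Cox, J.~E. Ingersoll, and S.~A. Ross, \emph{A theory of the term structure of interest rates}, Econometrica \textbf{53} (1985), 385--407.

\bibitem{GWSV}
D.~Guo, Y.~Wu, S.~Shamai (Shitz), and S.~Verd\'u, \emph{Estimation in Gaussian noise: properties of the minimum mean-square error}, IEEE Trans. Inform. Theory \textbf{57} (2011), 2371--2385.

\bibitem{KMR}
I.~Kucha, Yu.~Mishura, and K.~Ralchenko, \emph{Entropies of Cox--Ingersoll--Ross and Bessel processes as functions of time and of related parameters}, preprint, 2025, arXiv:2507.14684.

\bibitem{Ledoux}
M.~Ledoux, \emph{Heat flow derivatives and minimum mean-square error in Gaussian noise}, IEEE Trans. Inform. Theory \textbf{62} (2016), 3401--3409.

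\bibitem{MPS}
P.~Mansanarez, G.~Poly, and Y.~Swan, \emph{Derivatives of entropy and the MMSE conjecture}, 2023, arXiv:2311.04831.

\bibitem{RY}
D.~Revuz and M.~Yor, \emph{Continuous martingales and Brownian motion}, 3rd ed., Springer, Berlin, 1999.

\bibitem{Szego}
G.~Szeg\H{o}, \emph{Orthogonal polynomials}, 4th ed., American Mathematical Society, Providence, 1975.

\bibitem{Zhang}
Y.~Zhang, \emph{Zero-SNR analyticity of the scalar MMSE is equivalent to Gaussianity}, preprint, 2026, arXiv:2609.15048.

\end{thebibliography}

\end{document}
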